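# A Convex Edge Penalization with Almost First-Order Accuracy for the Discrete Mumford–Shah Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the discrete Mumford–Shah model of Foare, Pustelnik and Condat, a penalization of edge variables stands for the length of the contours. The usual separable penalizations measure an anisotropic length, and the Ambrosio–Tortorelli penalization needs contours many pixels wide to be isotropic. We construct a convex penalization that avoids both defects. It has a fixed stencil, one auxiliary variable per edge, and no parameter to tune. We consider two-dimensional gray-scale denoising of a bounded image, with a quadratic data term and periodic boundary conditions. We prove that the discrete minimum at mesh size $h$ is within $O(h^{1-\delta})$ of the isotropic Mumford–Shah minimum, for every $\delta>0$. Each global discrete minimizer yields an explicit polygonal segmentation that is optimal up to the same error, and its contours are one edge thick outside a bounded number of pixels. In the worst case, no method based on pixel averages does better than order $h$. The proof is a regularity theory on the lattice, which uses the 2026 classification of planar global Mumford–Shah minimizers.

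**Keywords** – Segmentation, contour detection, Mumford–Shah, convex penalization, isotropy, error estimates, regularity.

## 1 Introduction

The Mumford–Shah (MS) functional [1] describes an image by a piecewise smooth function and its contours. It is stated in the continuum, whereas computations take place on a pixel grid. We look for a grid model that suits proximal algorithms and whose minimizers solve the continuous problem almost to pixel accuracy.

Let $\Omega=\mathbb R^2/\mathbb Z^2$, let $z\in L^\infty(\Omega)$ with $|z|\le1$, and let $\beta,\lambda>0$. Any bounded image reduces to this case by rescaling $\beta$ and $\lambda$. For $K\subset\Omega$ closed and $u\in H^1(\Omega\setminus K)$, set
$$\mathrm{MS}(u,K)=\frac12\int_\Omega(u-z)^2+\beta\int_{\Omega\setminus K}|\nabla u|^2+\lambda\mathcal H^1(K),\tag{1}$$
where $\mathcal H^1$ is the Euclidean length. The minimum, denoted by $m$, is attained [2].

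Foare, Pustelnik and Condat [3] study discrete models, called D-MS, of the form
$$\mathcal L(\mathbf u,\mathbf z)+\beta\|(1-\mathbf e)\odot D\mathbf u\|_2^2+\lambda\mathcal R(\mathbf e).\tag{2}$$
Here $\mathcal L$ is a data term, $D$ takes differences between neighboring pixels, and $\mathbf e$ marks the edges crossed by a contour. They obtain thin contours with nonsmooth separable penalizations $\mathcal R$, and prove that their algorithm, SL-PAM, converges to a critical point. This leaves a basic question open. Can a convex $\mathcal R$ give thin contours and also make (2) an accurate approximation of (1)?

**Related works.** Counting cut edges leads to an anisotropic limit [4], and so does truncating the norm of the forward-difference gradient [5]. Isotropy can be approached with interactions of long range [6, 7]. The finite-difference version of the Ambrosio–Tortorelli functional [8] has the isotropic limit when its thickness parameter is much larger than $h$, and an anisotropic limit when the two are comparable [9]. Other isotropic schemes use random lattices [5, 10], optimized triangulations [11], or knots that move along the edges of a mesh [12]. These works prove convergence without a rate. We know of no published error estimate for a fixed-grid approximation of (1) that covers all bounded images.

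Our penalization is a convex extension of the minimum-perimeter polygon of digital geometry [13]. Auxiliary variables also improve isotropy in Condat's discrete total variation [14]. Our analysis adapts the density bounds of [2] and Bonnet's blow-up method [15] to the lattice. It uses the classification of global minimizers, begun in [15, 16] and completed in recent preprints by Deangelis [17] and OpenAI [18]. Regularity above the mesh scale is obtained by compactness, in the manner of [19, 20].

**Contributions and outline.** Our contributions are 1) an explicit convex penalization, defined in Section 2; 2) an error estimate of order $h^{1-\delta}$ for global minimizers of the resulting model; and 3) a description of their contours that is uniform in $h$. Section 3 states these results and the steps of the proof. Section 4 shows that the exponent cannot exceed one in general, and discusses minimization. The proofs are gathered in the Appendix.

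## 2 Isotropic Discrete Mumford–Shah model

Let $n\ge10$ and $h=1/n$. The *pixels* are the $N=n^2$ points of $h\mathbb Z^2/\mathbb Z^2$. The *edges* $i\in\mathbb E$ are the segments joining neighboring pixels, and the *cells* are the squares bounded by four edges. The difference $(D\mathbf u)_i$ is not divided by $h$. The function $\Pi_h\mathbf u$ equals $u_p$ on the square of side $h$ centered at the pixel $p$.

A *chain* is the sequence of edges crossed by a self-avoiding walk from cell to adjacent cell. A *closed chain* is defined in the same way from a simple cycle of cells. Let $\mathcal P$ be the set of non-closed chains of four edges, up to reversal.

Given $\mathbf y\in[0,1]^{\mathbb E}$, let $P_i$ be the point of the edge $i$ with barycentric coordinate $y_i$. For a chain $\gamma$, let $|\gamma|_{\mathbf y}$ be the length, in units of $h$, of the polygon through the points $P_i$, $i\in\gamma$. We define
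$$g_\pi(\mathbf e,\mathbf y)=\frac13\Big(|\pi|_{\mathbf y}-1-4\sum_{i\in\pi}(1-e_i)\Big)_+,\qquad \mathcal R(\mathbf e)=\frac13\|\mathbf e\|_1+\min_{\mathbf y\in[0,1]^{\mathbb E}}\sum_{\pi\in\mathcal P}g_\pi(\mathbf e,\mathbf y).\tag{3}$$

**Problem 1.** *Minimize, over $\mathbf u\in\mathbb R^N$ and $\mathbf e\in[0,1]^{\mathbb E}$,*
$$\Psi_h(\mathbf u,\mathbf e)=\frac12\|\Pi_h\mathbf u-z\|_{L^2}^2+\beta\|(1-\mathbf e)\odot D\mathbf u\|_2^2+\lambda h\,\mathcal R(\mathbf e).$$

We denote the minimum by $m_h$ and the contour set by $\mathcal K=\{i:e_i>0\}$. This instance of (2) has the following features.

- Up to a constant, the data term is the usual sum of squares, weighted by $h^2/2$, between $\mathbf u$ and the pixel averages of $z$.
- Each $g_\pi$ is jointly convex in $(\mathbf e,\mathbf y)$ and nondecreasing in $\mathbf e$. Thus $\mathcal R$ is an $\ell_1$ penalization plus a convex monotone correction, and $\Psi_h$ is biconvex.
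- Suppose that $\mathbf e$ is the indicator of a closed chain with more than four edges. Then $h\mathcal R(\mathbf e)$ is the length of the shortest closed polygon meeting these edges in order (see Appendix 6.1).

**Reconstruction.** A triple $(\mathbf u,\mathbf e,\mathbf y)$ defines a pair $(\widehat u,\widehat K)$ as follows, with duplicated values as in unfitted finite elements [21]. For each pixel $p$, let $p^*$ maximize $|u_{p^*}-u_p|$ among its eight neighbors. Interpolation in a cell means affine interpolation on the two triangles cut by a fixed diagonal.

- In a cell with no side in $\mathcal K$, the function $\widehat u$ interpolates $\mathbf u$.
- In a cell with exactly two sides $i,j$ in $\mathcal K$, we put the segment $[P_i,P_j]$ in $\widehat K$. These sides split the vertices into two groups, and the segment splits the cell into two corresponding, possibly degenerate, parts. On each part, $\widehat u$ interpolates the values $u_p$ at the vertices of its group and $u_{p^*}$ at the other vertices.
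- A cell is *exceptional* if it has one, three or four sides in $\mathcal K$, or if one of the two quadruples of values just used oscillates by more than $\sqrt h$. In that case we instead put its boundary in $\widehat K$ and set $\widehat u=0$ inside.

Traces from adjacent cells agree outside $\widehat K$, so $(\widehat u,\widehat K)$ is admissible in (1).

## 3 Error estimate and structure of the contours

**Theorem 1.** *Let $\beta,\lambda>0$ and $\delta\in(0,1)$. There is a constant $C=C(\beta,\lambda,\delta)$ with the following property. Let $|z|\le1$ and $n\ge10$, let $(\mathbf u,\mathbf e)$ be a global minimizer of Problem 1, and let $\mathbf y$ be optimal in (3). Then*

*i) $-Ch^{1-\delta}\le m_h-m\le Ch\log(1/h)$;*

*ii) $\mathrm{MS}(\widehat u,\widehat K)\le m+Ch^{1-\delta}$;*

*iii) there is a nonempty set $\Sigma$ of at most $C$ points such that every edge $i\in\mathcal K$ at distance $d\ge Ch$ from $\Sigma$ satisfies $e_i\ge1-Ch/d$, and both cells containing it have exactly two sides in $\mathcal K$.*

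Thus, outside a bounded number of pixels, the support of $\mathbf e$ consists of disjoint simple lattice curves. No thresholding is involved.

**Corollary 1.** *For fixed $z$, every sequence of global minimizers with $h\to0$ has a subsequence along which $\Pi_h\mathbf u\to u^*$ in $L^2$ and $\mathcal K\to K^*$ in the Hausdorff distance, where $(u^*,K^*)$ minimizes (1). If $K^*$ is empty, this means that $\mathcal K$ is eventually empty.*

The proof has three steps: (i) comparison of $\mathcal R$ with the Euclidean length, (ii) identification of the blow-up limits of discrete minimizers, and (iii) regularity down to the pixel scale. They are stated below and combined in Appendix 6.6.

### 3.1 Normalization

We now measure lengths in units of $h$, so that the torus has side $n$. When an edge is treated as a point, we mean its midpoint. The letters $c,C$ denote positive constants independent of $h$, $z$ and the minimizer. Set
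$$v=\sqrt{\beta/(\lambda h)}\;\mathbf u,\qquad t=Dv,\qquad s_i=(1-e_i)^2t_i^2,\qquad\sigma_i=(1-e_i)^2t_i.$$
Let $\nu$ be the measure that gives mass $e_i/3$ to each edge $i$, and an additional mass $g_\pi$ to one chosen edge of each $\pi\in\mathcal P$. Let $\mu$ be $\nu$ plus the masses $s_i$.

Up to a constant, $\Psi_h/(\lambda h)$ is the total mass of $\mu$ plus $\frac{h^2}{2\beta}\sum_p(v_p-\zeta_p)^2$, where $|\zeta_p|\le\sqrt{\beta/(\lambda h)}$. Truncating $v$ at this level increases no term. Hence a minimizer satisfies $|\mathbf u|\le1$ and the following property.

**(Q)** *A modification of $(v,\mathbf e,\mathbf y)$ that changes $v$ at $N'$ pixels lowers the total mass of $\mu$ by at most $ChN'$.*

Since $|\pi|_{\mathbf y}\le3\sqrt2<5$, the term $g_\pi$ vanishes unless all edges of $\pi$ are in $\mathcal K$. The total mass of $\nu$ increases with each $e_i$ at a rate between $1/3$ and $C$. Optimality in $e_i$ and in $v$ therefore gives
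$$(1-e_i)t_i^2\le C\ \ (i\in\mathbb E),\qquad(1-e_i)t_i^2\ge\tfrac16\ \ (i\in\mathcal K),\qquad|D^\top\sigma|\le Ch^{3/2}.\tag{4}$$
In particular, $s_i+e_i/3\ge1/6$ on $\mathcal K$.

### 3.2 Comparison with the Euclidean length

The first lemma does not assume minimality.

**Lemma 1.** *i) Let $\gamma$ be a non-closed chain, or a closed chain with more than four edges. Let $U$ be any set, and let $\gamma_U$ consist of the edges of $\gamma$ within distance $5$ of $U$. The part of the polygon of $\gamma$ lying in $U$ has length at most*
$$\nu(\gamma_U)+6\sum_{i\in\gamma_U}(1-e_i)+C.$$
*The last term can be dropped if $\gamma$ is closed.*

*ii) Let $\Gamma$ be a closed set, $\Sigma$ a finite set, and $r_1\ge1$. Assume that, for each $x\in\Gamma$ with $\operatorname{dist}(x,\Sigma)\ge r_1$, the set $\Gamma\cap B(x,10)$ is a $C^1$ arc crossing the disc, whose tangent turns by at most $1/10$. Assume also that these arcs avoid the pixels and are transversal to the edges. Let $A_0$ be the set of sides of the cells at distance less than $r_1$ from $\Sigma$, and let $A_1$ be the set of other edges that $\Gamma$ crosses an odd number of times. Then*
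$$\mathcal R(\mathbf 1_{A_0\cup A_1})\le\mathcal H^1(\Gamma)+Cr_1^2\,\#\Sigma.$$

The proof is in Appendix 6.1.

### 3.3 Blow-up limits

From now on, $(v,\mathbf e,\mathbf y)$ is a global minimizer.

**Lemma 2.** *There is $r_0>0$ such that, for $1\le r\le r_0n$:*

*i) $\mu(B(x,r))\le Cr$ for every $x$;*

*ii) $\mu(B(x,r))\ge cr$ for every $x\in\mathcal K$;*

*iii) $|t_i|\le Cr^{-1/2}$ whenever $\operatorname{dist}(i,\mathcal K)\ge r$.*

The proof is in Appendix 6.2.

Let $M\subset\mathbb R^2$ be closed, of locally finite length, and let $w\in H^1_{\rm loc}(\mathbb R^2\setminus M)$ with $\nabla w\in L^2_{\rm loc}(\mathbb R^2)$. A *competitor* in a disc $B$ is a pair $(w',M')$ that agrees with $(w,M)$ outside a compact subset of $B$, and such that $M'$ separates any two points outside $B\cup M$ that $M$ separates. The pair $(w,M)$ is a *global minimizer* in the sense of [15] if no competitor lowers $\int_B|\nabla w|^2+\mathcal H^1(M\cap B)$. It is *reduced* if $M$ is the support of $\mathcal H^1|_M$.

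A *propeller* is a union of three half-lines meeting at $120^\circ$. Its center, like the endpoint of a half-line, is called the *vertex*.

**Theorem 2** ([15–18])**.** *Let $(w,M)$ be a reduced global minimizer with $M\ne\emptyset$. Either $M$ is a line or a propeller and $w$ is locally constant, or $M$ is a half-line and $w=\mathrm{const}\pm\sqrt{2r/\pi}\cos(\theta/2)$, $0<\theta<2\pi$, in polar coordinates based on $M$.*

When $M$ disconnects the plane, this is due to David and Léger [16]. Otherwise the separation condition is void. The pair is then an absolute minimizer, hence a generalized global minimizer in the sense of [22], and [17, Theorem 3.4] applies.

**Proposition 1.** *Consider a sequence of discrete minimizers, possibly for different $z$ and $h$. Take $x_k\in\mathcal K$ and $r_k\to\infty$ with $r_kh_k\to0$. Rescale space by $x\mapsto(x-x_k)/r_k$, divide $v$ by $\sqrt{r_k}$, and divide $\mu,\nu$ by $r_k$. Denote the results by $\mathcal K_k,v_k,\mu_k,\nu_k$. Along a subsequence:*

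*i) $\mathcal K_k$ converges locally in the Hausdorff distance to a line, a half-line or a propeller $M\ni0$;*

*ii) every weak limit of $\nu_k$ is at most $\mathcal H^1|_M$;*

*iii) every point of $M$ other than the vertex has a neighborhood in which $\lim_k|v_k(\xi^+)-v_k(\xi^-)|$, possibly infinite, is bounded away from zero for $\xi^\pm$ on opposite sides of $M$. The convergence is locally uniform off $M$.*

The proof is in Appendix 6.3.

### 3.4 Regularity down to the pixel scale

For $x\in\mathcal K$, let $b(x,r)$ be the least $b$ for which some line $\ell$ through $x$ has two properties: $\mathcal K\cap B(x,r)$ lies within $br$ of $\ell$, and $\ell\cap B(x,r)$ lies within $br$ of $\mathcal K$. We call $(x,r)$ *flat* if $b(x,4r)\le1/100$.

**Lemma 3.** *i) Let $0<\varepsilon\le10^{-4}$, and let $L$ be large enough in terms of $\varepsilon$. If $(x,r)$ is flat and $L\le r\le n/L$, then*
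$$b(x,r)\le\varepsilon,\qquad\nu(X)\le\operatorname{diam}X+\varepsilon r\quad\text{for all }X\subset B(x,r).\tag{5}$$
*Moreover, $(x',r')$ is flat for all $x'\in\mathcal K\cap B(x,r/2)$ and $L\le r'\le r/8$.*

*ii) For every large enough $L_1$, there is a nonempty set $\Sigma$ of at most $C(L_1)$ points with the following property. If $x\in\mathcal K$ and $d=\operatorname{dist}(x,\Sigma)>4L_1$, then $(x,\rho)$ is flat for some $\rho\in[d/40,\,n/L_1]$.*

The proof is in Appendix 6.4. The lemma still allows thick contours or debris at scales below $L$. The next result excludes them.

**Proposition 2.** *Let $\delta\in(0,1)$. There is a nonempty set $\Sigma$ of at most $C$ points such that the following holds for every $x\in\mathcal K$ with $d=\operatorname{dist}(x,\Sigma)\ge C$.*

*i) The pixels of $B(x,10)$ split into two sets. On each set, $v$ oscillates by at most $Cd^{(\delta-1)/2}$. Values in different sets differ by at least $cd^{1/2}$.*

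*ii) An edge between two of these pixels is in $\mathcal K$ if and only if it joins the two sets.*

*iii) Both cells containing $x$ have exactly two sides in $\mathcal K$, and $x$ lies on no closed chain of four edges of $\mathcal K$.*

The proof is in Appendix 6.5.

## 4 Sharpness and minimization

**Sharpness** – Pixel averages do not determine $m$ beyond first order.

**Proposition 3.** *Assume that $3\lambda\le\min\{4\beta,1/80\}$. For all large $n$, there are two images with values $\pm1$ and the same pixel averages whose minima in (1) differ by at least $h/64$.*

The proof is in Appendix 6.7. The two images also have the same $L^2$ norm, so they define the same Problem 1.

**Minimization** – The function $\Psi_h$ is coercive and semi-algebraic. The gradient of its coupling term with respect to $\mathbf u$ is Lipschitz with modulus $16\beta$. The convergence proof for SL-PAM [3, Proposition 2] therefore applies, provided that the update of $\mathbf e$ is computed exactly. This update is now a second-order cone program of size $O(N)$, in place of the closed form of [3]. As in [3], the limit is only known to be a critical point, whereas Theorem 1 concerns global minimizers.

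## 5 Conclusion

For periodic gray-scale denoising, a convex penalization with a fixed stencil makes the D-MS model isotropic and almost first-order accurate. Its global minimizers have contours one edge thick outside a bounded number of pixels. The constants come from compactness arguments and are not explicit, and we have not tested the model numerically. We leave open whether $h^{1-\delta}$ can be replaced by $h\log(1/h)$, and whether the results extend to blur, color images and domains with boundary.

## 6 Appendix

### 6.1 Proof of Lemma 1

i) By (3), $|\pi|_{\mathbf y}\le3g_\pi+1+4\sum_{i\in\pi}(1-e_i)$. Write $1=e_i+(1-e_i)$ for the first edge $i$ of $\pi$. Now sum over the subchains $\pi$ of four consecutive edges of $\gamma$ whose polygon meets $U$. Every segment meeting $U$ is counted three times, except for at most four segments at the ends of a non-closed chain. Dividing by three gives the bound.

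ii) Four edges that pairwise share a pixel all contain the same pixel, and then form a closed chain. Hence every $\pi\in\mathcal P$ contains two disjoint edges, and $|\pi|_{\mathbf y}\ge1$.

Suppose that $\mathbf e$ is the indicator of a union of chains with no common cell, none of which is a closed chain of four edges. Then $3g_\pi=|\pi|_{\mathbf y}-1$ for their subchains, and all other $g_\pi$ vanish. The preceding summation gives
$$\text{total mass of }\nu\le\sum_\gamma|\gamma|_{\mathbf y}+\#\{\text{non-closed chains}\},\tag{6}$$
with equality if all the chains are closed.

For $i\in A_1$, let $P_i$ be any point of $\Gamma\cap i$. Consider a cell at distance at least $r_1$ from $\Sigma$ that meets $\Gamma$. Near this cell, $\Gamma$ is a graph over the coordinate axis closest to its tangent, say the horizontal one, and it crosses the column of the cell once. The edges crossed an odd number of times during this passage are the entry edge, the horizontal edges between the entry and exit cells, and the exit edge. They are met in this order, because the slope cannot be both $\ge1$ and $\le-1$.

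Thus the cell has zero or two sides crossed an odd number of times. If both are in $A_1$, their points $P_i$ are consecutive marked points on $\Gamma$. It follows that $A_1$ is a union of chains with no common cell, whose polygons have total length at most $\mathcal H^1(\Gamma)$. None is a closed chain of four edges, by the graph property, and they can end only in cells with a side in $A_0$. Apply (6), then add $A_0$ at a cost of at most $C$ per edge. □

### 6.2 Proof of Lemma 2

Let $Q_r$ be the square of half-side $r$ centered at a given pixel, and let $F(r)=\sum_{i\in Q_r}(s_i+e_i/3)$. Then $\#(\mathcal K\cap Q_r)\le6F(r)$ and $F(r)\le\mu(Q_r)\le CF(r)$.

i) Set $v=0$ and $\mathbf e=0$ inside a square, and $\mathbf e=1$ on the edges leaving it. Property (Q) gives $F(r)\le Cr+Chr^2$.

ii) Assume that $F:=F(r)\le\eta r$, with $\eta$ small and $r\ge8$. By averaging, there is an integer $k\in[r/2,r]$ such that
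$$\sum_{i\subset\partial Q_k}(s_i+e_i/3)\le\frac{CF}r,\qquad\sum_{i\in\mathcal K\cap Q_r}d_i^{-1/2}\le\frac{CF}{\sqrt r},\qquad d_i:=1+\operatorname{dist}(i,\partial Q_k).$$
For small $\eta$, no edge of $\partial Q_k$ is in $\mathcal K$. So $v$ is $\frac12$-Hölder on $\partial Q_k$, with constant $C(F/r)^{1/2}$.

Let $H$ be the discrete harmonic extension of these boundary values. A simple random walk started at distance $d$ from $\partial Q_k$ exits at distance more than $s$ from its starting point with probability at most $Cd/s$. This bound and the interior difference estimate for harmonic functions (see [23]) give
$$|(DH)_i|\le C(F/r)^{1/2}d_i^{-1/2}.$$

Let $\bar v$ be $v$ truncated to the smallest interval containing its values on $\partial Q_k$, so that $|D\bar v|\le CF^{1/2}$. Put $\omega=(1-\mathbf e)^2$, and let sums run over the edges of $Q_k$ not contained in $\partial Q_k$. Comparison with $H$, with $\mathbf e=0$ on these edges, gives
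$$\sum(\omega|Dv|^2+\mathbf e/3)\le\sum|DH|^2+Chr^2.$$
Since $\sum D\bar v\,DH=\sum|DH|^2$, we also have
$$\sum\omega|D\bar v-DH|^2\le\sum\omega|D\bar v|^2-\sum|DH|^2+2\sum_{\mathcal K}|D\bar v||DH|.$$
The last sum is at most $CF^2/r\le C\eta F$. Adding the two inequalities yields
$$\sum\big[\omega|D\bar v-DH|^2+\omega(|Dv|^2-|D\bar v|^2)+\mathbf e/3\big]\le C(\eta F+hr^2).$$
All terms on the left are nonnegative. Therefore
$$F(\tau r)\le C_1\big((\tau^2+\eta)F(r)+hr^2\big)\qquad(1/r\le\tau\le1/8).$$

Choose $\tau\le1/8$ with $C_1\tau\le1/4$, then $\eta\le\tau^2$ small, then $r_0$ small with $C_1r_0\le\eta\tau/2$. Now $F(r)\le\eta r$ implies $F(\tau r)\le\eta\tau r$ whenever $1/\tau\le r\le r_0n$. Iterating, we obtain $F(1)\le\eta/\tau<1/6$. So no edge at the central pixel is in $\mathcal K$, which proves ii).

iii) For bounded $r$, use (4). Otherwise, the discrete Laplacian of $v$ is $O(h^{3/2})$ in $B(i,r/2)$. The interior estimate and i) give $|t_i|\le C(r^{-1/2}+rh^{3/2})\le Cr^{-1/2}$. □

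### 6.3 Proof of Proposition 1

We use two facts about the space $SBV$, writing $J_f$ for the jump set of $f$.

- A bounded function that is $W^{1,1}$ off a closed set of finite length is in $SBV$, and its jumps lie in that set up to a null set [24, Proposition 4.4].
- Let $V\in SBV(B)$ be bounded, with $\nabla V\in L^2$ and $\mathcal H^1(J_V)<\infty$. There are finite unions of segments $\Gamma^j$ and functions $V^j\in W^{2,\infty}(B\setminus\Gamma^j)$ such that $V^j\to V$ and $\nabla V^j\to\nabla V$ in $L^2$, and $\limsup\mathcal H^1(\Gamma^j)\le\mathcal H^1(J_V)$ [25].

*Step 1: compactness.* Along a subsequence, $\mathcal K_k\to M\ni0$ and $\mu_k\rightharpoonup\mu_\infty$. Lemma 2 gives $\mu_\infty(\overline B(\xi,r))\ge cr$ for $\xi\in M$. Hence $\mathcal H^1|_M\le C\mu_\infty$, and $M$ has locally finite length.

Fix a point in each component of $\mathbb R^2\setminus M$. We may assume that all differences between the values of $v_k$ at these points converge in $[-\infty,\infty]$. Two components belong to the same *class* if this limit is finite.

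On compact sets disjoint from $M$, the difference quotients of $v_k$ are bounded and its rescaled Laplacian is $O((r_kh_k)^{3/2})$. After a further extraction, there are thus constants $c_k^\kappa$ such that, on the components of class $\kappa$, the functions $v_k-c_k^\kappa$ converge to a harmonic function $w$. The convergence is locally uniform, together with that of the difference quotients. In particular, $\mu_\infty=|\nabla w|^2dx$ off $M$.

For an integer $T$, let $w^{\kappa,T}$ be the limit of $v_k-c_k^\kappa$ truncated at $\pm T$. It equals $\pm T$ on the components of the other classes, and it is in $SBV_{\rm loc}$. Let $J\subset M$ be the union of the jump sets of these countably many functions.

*Step 2: $\mu_\infty\ge\mathcal H^1|_J$.* Fix $\kappa$, $T$ and a level $s\in(-T,T)$. Every cell has an even number of sides separating $\{v_k-c_k^\kappa>s\}$ from its complement. These edges therefore split into edge-disjoint closed chains. Discard those with four edges.

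The polygons of the remaining chains bound, modulo $2$, a set that agrees with the superlevel set on every cell having no separating side. For almost every $s$, this set converges locally in measure to $\{w^{\kappa,T}>s\}$. Lemma 1-i) bounds its perimeter.

An edge $i$ is separating for a set of levels of measure $r_k^{-1/2}|t_i|$, and $(1-e_i)|t_i|=s_i^{1/2}$. We integrate over $s\in(a,b)\subset(-T,T)$ and use lower semicontinuity of the perimeter, Fatou's lemma and the Cauchy–Schwarz inequality. For bounded open sets $U\Subset U'$, this gives
$$\int_a^b\operatorname{Per}(\{w^{\kappa,T}>s\};U)\,ds\le(b-a)\mu_\infty(\overline{U'})+C|\overline{U'}|^{1/2}\mu_\infty(\overline{U'})^{1/2}.$$
Let $X$ be a compact set of jump points whose two traces are $\le a$ and $\ge b$. If $X\subset U$, the left side is at least $(b-a)\mathcal H^1(X)$ by the coarea formula. Shrinking $U'$ to $X$, which has zero area, gives $\mathcal H^1(X)\le\mu_\infty(X)$. Rational $a,b$ suffice to exhaust $J$.

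*Step 3: comparison.* Call a disc $B$ *good* if $M\cap\partial B$ is finite and $w$ is bounded on $\partial B\setminus M$. For any center, almost every radius is good. Number the classes met by $\partial B$ as $1,\dots,l_0$.

Let $W\in SBV(B)$ with $|W|\le T$, and let $\Lambda\in BV(B;\{1,\dots,l_0\})$. Assume that $W=w$ and that $\Lambda$ is the class label $\kappa$ near every point of $\partial B\setminus M$. We claim that
$$\mu_\infty(B)\le\int_B|\nabla W|^2+\mathcal H^1(J_W\cup J_\Lambda).\tag{7}$$

Assume that the right side is finite, and approximate $V=W+6T\Lambda$ by $(V^j,\Gamma^j)$ as above. Let $O$ be the union of the discs of small radius $\vartheta$ centered on $M\cap\partial B$. Take a thin closed annulus around $\partial B$. Outside the concentric discs of radius $\vartheta/2$, it avoids $M$, and $V=w+6T\kappa$ on its inner part. Let $\chi\in C_c^\infty(B)$ equal $1$ on the part of $B$ outside this annulus. On $B\setminus O$, set
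$$U_k=\chi V^j+(1-\chi)(v_k-c_k^\kappa+6T\kappa),\qquad U_\infty=\chi V^j+(1-\chi)V.$$
As $j\to\infty$, we have $U_\infty\to V$ and $\nabla U_\infty\to\nabla V$ in $L^2(B\setminus O)$.

Set $\mathbf e=0$ on all edges with an end in $B\cup O$. Then set $\mathbf e=1$ on three families of edges.

(a) The edges with exactly one end in $O$. Their rescaled cost is at most $C\vartheta$, with $C$ depending on $B$.

(b) The edges given by Lemma 1-ii) for $\Gamma^j$ that have no end in $O$, with their points $P_i$. Here $\Sigma$ consists of the endpoints and crossings of the segments, and a translation tending to zero ensures general position. The cost is at most $\mathcal H^1(\Gamma^j)+o(1)$ as $k\to\infty$. For large $k$, no $\pi\in\mathcal P$ contains both such an edge and a remaining edge of $\mathcal K_k$.

(c) The other edges with both ends in $B\setminus O$ along which $U_k$ crosses a level in $\theta+6T\mathbb Z$. We choose $\theta\in(2T,4T)$ by averaging. Their cost then has upper limit at most $CT^{-1}\int_{\{|U_\infty-V|\ge T/2\}}|\nabla U_\infty|$, which tends to zero as $j\to\infty$.

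Finally, replace $v_k$ by $0$ on $O$, and by $U_k-6Tl+c_k^l$ at the pixels of $B\setminus O$ where $\theta-6T<U_k-6Tl\le\theta$. We take $c_k^l=0$ for $l\notin\{1,\dots,l_0\}$. This leaves $v_k$ unchanged near $\partial B$ outside $O$. On uncut edges of $B\setminus O$, the new differences are those of $U_k$, so their energy has upper limit at most $\int_{B\setminus O}|\nabla U_\infty|^2$.

Apply (Q), whose rescaled error is $O(h_kr_k)$. Letting $k\to\infty$, then $j\to\infty$, then $\vartheta\to0$ proves (7).

*Step 4: identification.* On the classes met by $\partial B$, take for $W$ a high truncation of $w$ and for $\Lambda$ the class label. Elsewhere, take $W=0$ and $\Lambda=1$.

On almost every horizontal or vertical line, $M$ is locally finite and $w$ has finite one-sided limits. On such a line, a jump of $W$ or $\Lambda$ is a jump of some $w^{\kappa,T}$. By slicing [24, Section 3.11], $J_W\cup J_\Lambda\subset J$ up to a null set. Now (7) and Step 2 give $\mu_\infty=|\nabla w|^2dx+\mathcal H^1|_J$. Since $\mathcal H^1|_M\le C\mu_\infty$, we conclude that
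$$\mathcal H^1(M\setminus J)=0,\qquad\mu_\infty=|\nabla w|^2dx+\mathcal H^1|_M.\tag{8}$$

Let $(w',M')$ be a competitor in a disc, which we enlarge to a good disc $B$. Two arcs of $\partial B\setminus M$ that lie in the same component of $\mathbb R^2\setminus M'$ have the same class. Give this label to the component, and give the label $1$ to the components that miss $\partial B$. With $W$ a high truncation of $w'$, (7) and (8) show that $(w,M)$ is a global minimizer.

It is also reduced. Indeed, if $M$ had zero length near some $\xi\in M$, then $w$ would be $H^1$ there, and harmonic by (7). This would contradict $\mu_\infty(\overline B(\xi,r))\ge cr$.

Theorem 2 now gives i). A weak limit of $\nu_k$ is supported on $M$ and bounded by $\mu_\infty$, which gives ii). For a half-line, iii) follows from the formula for $w$. In the other two cases, the limit jump is constant along each branch, and it is nonzero by (8). □

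### 6.4 Proof of Lemma 3

i) Suppose that (5) fails for a sequence with $L\to\infty$, and apply Proposition 1. By flatness, the limit $M$ has no vertex in $B(0,3)$, so $M\cap B(0,3)$ is a diameter. Thus $b(x,r)\to0$.

If the rescaled sets $X_k$ converge in the Hausdorff distance to a compact set $X$, then $\limsup\nu_k(X_k)\le\mathcal H^1(M\cap X)\le\operatorname{diam}X$. This contradiction proves (5).

The bound $b(x,r)\le\varepsilon$ gives $b(x',4r')\le24\varepsilon$ for $x'\in\mathcal K\cap B(x,r/2)$ and $r/32\le r'\le r/8$. These pairs are therefore flat. By (5), flatness of $(x',r')$ implies flatness of $(x',r'/4)$ as long as $r'\ge L$. Induction completes the proof.

ii) Let $L_1$ be large, $L_1\le R\le n/L_1$ and $x\in\mathcal K$. The points $x'\in\mathcal K\cap B(x,R)$ for which $(x',R/20)$ is not flat form a set of diameter less than $R/2$. Otherwise Proposition 1 would give a contradiction, since after rescaling by $R$ such points can accumulate only within distance $1/5$ of the vertex.

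If $n<L_1^2$, take all pixels as $\Sigma$. Otherwise, cover $\mathcal K$ by $CL_1^2$ discs of radius $R_0=n/L_1$ centered on $\mathcal K$. For each disc, let $X_0$ be the part of $\mathcal K$ that it contains, and set
$$R_j=2^{-j}R_0,\qquad X_{j+1}=\{x\in X_j:(x,R_j/20)\text{ is not flat}\}.$$
By induction, $\operatorname{diam}X_{j+1}<R_{j+1}$ as long as $R_j\ge L_1$. Let $j^*$ be the last index with $X_j\ne\emptyset$ and $R_j\ge L_1$, and put one point of $X_{j^*}$ in $\Sigma$. If $\mathcal K$ is empty, take any single point as $\Sigma$.

For $x\in X_0$, let $j\le j^*$ be the last index with $x\in X_j$. Then $d\le2R_j$. Either $(x,R_j/20)$ is flat, or $j=j^*$ and $R_{j+1}<L_1$. In the second case, $d<4L_1$. □

### 6.5 Proof of Proposition 2

We choose constants in the order $\tau,\varepsilon,L,T,L_2,L_1$. The first two are small, the others are large, and $\varepsilon L\ge10$. Constants $C_0$ depend on none of them. Within this proof, the constants $c,C$ in estimates may depend on all of them except $L_1$.

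Take $\Sigma$ from Lemma 3-ii), and let $x\in\mathcal K$ with $d\ge40L_1$. Then $(x,\rho)$ is flat for some $\rho\ge d/40$ with $L_1\le\rho\le n/L_1$. By Lemma 3-i), (5) holds at every $x'\in\mathcal K\cap B(x,\rho/2)$ for all radii in $[L,\rho/8]$.

*Step 1: the jump is large.* For such $x'$ and $r$, take a line realizing $b(x',r)$. Consider the two points at distance $r/4$ from $x'$ on its normal, and let $j(x',r)$ be the absolute difference of $v$ between the nearest pixels. The lines for comparable radii nearly coincide. So Lemma 2-iii) gives $|j(x',r)-j(x',r')|\le C\sqrt r$ for $r/2\le r'\le r$. Summing over dyadic radii,
$$j(x',r)\le j(x',L)+C\sqrt r.$$

We claim that $j(x',L)\ge c\sqrt\rho$ once $L_1$ is large. Otherwise there is a sequence with $\rho\to\infty$, $\rho h\to0$ and $j(x',L)=o(\sqrt\rho)$. Then $j(x',\vartheta\rho)\le(C\sqrt\vartheta+o(1))\sqrt\rho$ for every small $\vartheta$. Blow up at $x'$ with radius $\rho$. By flatness, the origin is not the vertex, so this contradicts Proposition 1-iii).

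*Step 2: there are only two phases.* Fix $x'\in\mathcal K\cap B(x,\rho/2)$ and a line $\ell$ realizing $b(x',L)$. Call an edge *small* if $|t_i|\le T$. By (4), edges outside $\mathcal K$ are small, and edges that are not small satisfy $1-e_i\le C_0/T^2$.

A *cluster* is a connected component of the pixels of $B(x',L)$ joined by small edges. On a cluster, $v$ oscillates by at most $T':=4L^2T$. On each side of $\ell$, the pixels of $B(x',3L/4)$ farther than $2\varepsilon L$ from $\ell$ belong to one cluster, $U^+$ or $U^-$. By Step 1, $U^+\ne U^-$.

Suppose that a third cluster $U$ meets $B(x',L/4)$.

Assume first that $U\subset B(x',L/2)$. Raise $\mathbf e$ to $1$ on the edges leaving $U$, at a cost of at most $C_0L^2/T^2$. Add a constant to $v$ on $U$ so that $t_i=0$ on one of these edges, and set $e_i=0$ there. This saves at least $1/3$. It contradicts (Q) for large $T$ and $L_1$, because $h\le L_1^{-2}$.

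Otherwise, $U$ contains a path that runs within $2\varepsilon L$ of $\ell$ from $B(x',L/4)$ to the boundary of $B(x',L/2)$. We may assume that the slope of $\ell$ is in $[-1,1]$. The path then crosses a vertical band of width $\lfloor L/10\rfloor$. Paths in $U^+$ and $U^-$ cross the same band above and below it. By planar duality, two disjoint chains of non-small edges cross the band, one on each side of the path.

Both chains lie within $\varepsilon L$ of $\ell$. Let $l\ge\lfloor L/10\rfloor$ be the length of $\ell$ in the band. Lemma 1-i) and (5) give
$$2l-C_0\varepsilon L\le l+C_0\varepsilon L+C_0L^2/T^2,$$
which is false. Hence every pixel of $B(x',L/4)$ is in $U^+\cup U^-$.

Let $\Gamma=\{i:|t_i|>T'\}\subset\mathcal K$. Near $x'$, it consists exactly of the edges joining $U^+$ to $U^-$. These satisfy $|t_i|\ge c\sqrt\rho$, and one of them is within distance $L$ of $x'$.

Each cell there has an even number of sides in $\Gamma$, and this number cannot be four. Indeed, a path in $U^+$ between two opposite vertices, closed by the diagonal of the cell, would separate the two vertices in $U^-$. So, in $B(x,\rho/2)$, the set $\Gamma$ consists of chains with no ends and no common cell.

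Finally, a closed chain of $\Gamma$ through $x'$ has diameter at least $L/5$. A smaller one would enclose a pixel belonging to neither $U^+$ nor $U^-$.

*Step 3: there is only one chain.* Let $x'\in\mathcal K$ and $L\le r\le\rho/8$, with $B(x',r)\subset B(x,\rho/2)$. By (4) and Lemma 2, the sum of $1-e_i$ over $\Gamma\cap B(x',r)$ is at most $Cr/\rho\le\varepsilon r$. Lemma 1-i) and (5) therefore give
$$|\gamma_1|_{\mathbf y}+|\gamma_2|_{\mathbf y}\le\operatorname{diam}(\gamma_1\cup\gamma_2)+C_0\varepsilon r\tag{9}$$
for disjoint chains $\gamma_1,\gamma_2\subset\Gamma\cap B(x',r)$, the second possibly empty.

Now let $x'\in\mathcal K\cap B(x,\rho/4)$ and $L\le r\le\rho/40$. There is no closed chain of $\Gamma$ in $B(x',r)$. Such a chain would have diameter $l\ge L/5$ and length at least $2l-2$. This contradicts (9) in the disc of radius $\max\{L,2l\}$ around one of its edges.

So every maximal chain of $\Gamma\cap B(x',r)$ that meets $B(x',r/4)$ has length at least $3r/2-C_0$. By (9), there is at most one. It has at most $Cr$ edges.

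Put $\rho'=\rho/400$. It follows that two edges of $\Gamma\cap B(x,\rho')$ at distance $l$ are joined, within $\Gamma\cap B(x,\rho/8)$, by a chain of at most $C(l+L)$ edges.

*Step 4: decay of the current.* Let $\sigma'=\sigma$ off $\Gamma$ and $\sigma'=0$ on $\Gamma$. By (4), $|\sigma_i|\le C\rho^{-3/2}$ on $\Gamma$. Hence $|D^\top\sigma'|\le C\rho^{-3/2}$ in the square of half-side $\rho/4$ around $x$. Summation along rows produces a field of size $C\rho^{-1/2}$ with the same divergence.

The difference of the two fields is divergence-free. It therefore equals $D^\perp\psi_1$ for some function $\psi_1$ on cells, where $D^\perp$ takes the oriented difference across each edge. By Step 3, $\psi_1$ is $C\rho^{-1/2}$-Lipschitz on the cells with a side in $\Gamma\cap B(x,\rho')$. Subtracting a Lipschitz extension of this restriction, we obtain a function $\psi$ that vanishes on these cells and satisfies
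$$\sigma'=D^\perp\psi+q,\qquad|q|\le C\rho^{-1/2}.$$

Off $\Gamma$, we have $t_i=a_i\sigma_i'$ with $a_i=(1-e_i)^{-2}$. By (4), $1\le a_i\le36T'^4$, and $a_i=1$ off $\mathcal K$. Since $t$ is a gradient,
$$\sum_{i\notin\Gamma}a_i(D^\perp\psi+q)_i(D^\perp\varphi)_i=0\tag{10}$$
for every $\varphi$ supported inside $B(x,\rho')$ that vanishes on the cells with a side in $\Gamma$.

Let $I(r)=\sum_{B(x,r)}|D^\perp\psi|^2$. Since $\sigma_i^2\le s_i$, Lemma 2 gives $I(\rho')\le C\rho$. Let $\tau\le1/50$ and $L/\varepsilon\le r\le\rho'$. We claim that, if $\varepsilon$ is small in terms of $\tau$ alone,
$$\sum_{B(x,3\tau r)}\psi^2\le C_0\tau^4r^2I(r)+C(\tau)r^4\max|q|^2.\tag{11}$$

Let $\ell$ realize $b(x,r)$, say with slope in $[-1,1]$, and consider the strip of half-width $2\varepsilon r$ around it. The claim uses only two properties.

- Outside the strip, (10) holds with $a_i=1$.
- Every column of cells within $r/8$ of $x$ contains a zero of $\psi$ in the strip. Indeed, the single chain of Step 3 stays in the strip and passes within $\varepsilon r+L$ of every point of $\ell\cap B(x,r/5)$.

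Suppose that (11) fails for a sequence of functions with these properties, with $\varepsilon\to0$ and $C(\tau)\to\infty$. Normalize so that its right side is $C_0\tau^4r^2$. Then $I(r)\le1$ and $r\max|q|\to0$.

After rescaling space by $r$, a subsequence of the interpolants converges in $L^2(B(0,1/8))$ and weakly in $H^1$. The limit is harmonic off a line. By the second property, its square has integral $O(\vartheta^2)$ over the strip of half-width $\vartheta$, so its trace on the line vanishes. By odd reflection on each side, it is bounded on $B(0,1/16)$ by an absolute constant times $|\xi|$. This is a contradiction for a large absolute $C_0$, and (11) follows.

Next, test (10) with $\chi^2\psi$, where $\chi$ is a cutoff equal to $1$ near $B(x,\tau r)$ and supported in $B(x,2\tau r)$. We obtain the Caccioppoli inequality
$$I(\tau r)\le\frac{C_0}{(\tau r)^2}\sum_{B(x,3\tau r)}\psi^2+\frac C{(\tau r)^2}{\sum}'\psi^2+C\frac{r^2}\rho,$$
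where $\sum'$ runs over the cells of $B(x,3\tau r)$ with a side in $\mathcal K$. Each of these cells is within $L+2$ of a zero of $\psi$, so $\sum'\psi^2\le CI(r)$. None of these constants depends on $L_2$. For $L_2\ge L/\varepsilon$ large enough, (11) thus gives
$$I(\tau r)\le C_0\tau^2I(r)+Cr^2/\rho\qquad(L_2\le r\le\rho').$$

We fix $\tau$ at the outset so that $C_0\tau^\delta\le1$. Iteration from $\rho'$ yields $I(L_2)\le C\rho^{\delta-1}$. Therefore $t_i^2\le C\rho^{\delta-1}$ for every edge $i\notin\Gamma$ in $B(x,L)$.

For large $L_1$, this bound is less than $1/6$, so these edges are not in $\mathcal K$, by (4). Hence $\mathcal K=\Gamma$ in $B(x,L)$. Step 2 with $x'=x$ now gives all three assertions, the two sets being the parts of $U^\pm$ in $B(x,10)$. □

### 6.6 Proof of Theorem 1 and Corollary 1

*Structure.* Assertion iii) follows from Proposition 2 and (4).

*Reconstruction.* By Lemma 2, a disc of radius $r\ge1$ contains at most $Cr$ edges of $\mathcal K$. For $r>r_0n$, this follows by covering the torus. Dyadic summation around $\Sigma$ gives
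$$\sum_{x\in\mathcal K}(1+\operatorname{dist}(x,\Sigma))^{\delta-1}\le Cn^\delta.\tag{12}$$

Consider a cell with a side in $\mathcal K$ at distance $d\ge C$ from $\Sigma$. By Proposition 2, its two groups of vertices lie in different phases, and each $p^*$ lies in the phase opposite to that of $p$. In terms of $v$, each interpolated quadruple thus oscillates by at most $Cd^{(\delta-1)/2}$. The cell is not exceptional, and its normalized Dirichlet energy is at most $Cd^{\delta-1}$.

Only boundedly many other cells have a side in $\mathcal K$. By the definition of exceptional cells, each contributes at most $C$ to the normalized Dirichlet energy and to the length.

In a cell with no side in $\mathcal K$, the Dirichlet energy is half the sum of $t_i^2$ over its sides. By (12), the total is at most $\sum_is_i+Cn^\delta$.

The edges of $\mathcal K$ far from $\Sigma$ form disjoint chains. Boundedly many of them are non-closed, and none is a closed chain of four edges. Lemma 1-i), assertion iii) and (12) bound the length of $\widehat K$ by $\mathcal R(\mathbf e)+Cn^\delta$.

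We return to the original units. Both $\widehat u$ and $\Pi_h\mathbf u$ are bounded by $1$, and
$$\|\widehat u-\Pi_h\mathbf u\|_{L^1}\le Ch^2\Big(\#\mathcal K+\sum_{i\notin\mathcal K}|(D\mathbf u)_i|\Big)\le Ch.$$
Altogether,
$$m\le\mathrm{MS}(\widehat u,\widehat K)\le m_h+Ch^{1-\delta}.\tag{13}$$

*Upper bound.* Let $(u^*,K^*)$ be a reduced minimizer of (1). Then $|u^*|\le1$, and its energy in any disc of radius $r$ is at most $Cr$. We use two classical results.

- Rescalings of such minimizers at radii tending to zero subconverge to generalized global minimizers. The sets converge locally in the Hausdorff distance, and the Dirichlet energies converge [22, Theorem 2.2.3]. By [17, Theorem 3.4], the nonempty limits are those of Theorem 2.
- Suppose that a disc centered on $K^*$ is small enough, that $K^*$ is close enough to a diameter, and that the Dirichlet energy divided by the radius is small enough. Then $K^*$ is a $C^{1,\alpha}$ graph, with uniform scale-invariant bounds, in a concentric disc of proportional radius ([22, Chapter 3], [24, Chapter 8]).

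By the first result, the covering argument of Appendix 6.4 applies to $K^*$ with no smallest radius. If all the $X_j$ are nonempty, we select their limit point. We obtain a set $\Sigma^*$ of at most $C$ points such that every $x\in K^*$ with $d=\operatorname{dist}(x,\Sigma^*)>0$ is flat at a small radius $\rho\ge d/40$.

Limits of such flat configurations have no vertex in $B(0,3)$, so their gradients are uniformly bounded in $B(0,1)$. By compactness, the second result applies at a fixed fraction of $\rho$. Thus $K^*\cap B(x,cd)$ is a $C^{1,\alpha}$ arc whose tangent turns by at most $1/10$. On each side, $u^*$ solves $2\beta\Delta u^*=u^*-z$ with the Neumann condition. After decreasing $c$, the Schauder estimate gives $|\nabla u^*|^2\le C/d$ there.

For $a\in[0,h)^2$, set $u_p=u^*(p+a)$. For almost every $a$, Sard's theorem lets us apply Lemma 1-ii) to $K^*-a$ and $\Sigma^*-a$, with a large constant $r_1$. It provides a binary $\mathbf e$ with $h\mathcal R(\mathbf e)\le\mathcal H^1(K^*)+Ch$.

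As in [6, 7], we average over $a$. By Jensen's inequality, the edges missing $K^*-a$ contribute on average at most $\int|\nabla u^*|^2$ to $\|(1-\mathbf e)\odot D\mathbf u\|^2$.

Any other uncut edge is crossed an even number of times. Its ends lie on the same side of the arc, so it contributes at most $Ch^2/d$. At most $Cr/h$ of these edges have $d\le r$, by the bound on the length of $K^*$. Their total contribution is therefore at most $Ch\log(1/h)$.

Finally, $u^*$ is bounded in $BV$, so the average of $\|\Pi_h\mathbf u-u^*\|_{L^1}$ is at most $Ch$. Hence $m_h\le m+Ch\log(1/h)$. Together with (13), this proves i) and ii).

*Corollary 1.* By ii), compactness and lower semicontinuity in $SBV$ [24], and [2], a subsequence of $\widehat u$ converges in $L^2$ to $u^*$, where $(u^*,K^*)$ is a reduced minimizer. The same holds for $\Pi_h\mathbf u$.

Let $\mu^*=\beta|\nabla u^*|^2dx+\lambda\mathcal H^1|_{K^*}$. The estimates leading to (13) are local, so every weak limit of $\lambda h\mu$, viewed on $\Omega$, is at least $\mu^*$. The total masses agree in the limit, and hence $\lambda h\mu\rightharpoonup\mu^*$.

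Let $K_\infty$ be a Hausdorff limit of $\mathcal K$. Since $\widehat K$ lies within $2h$ of $\mathcal K$, we have $K^*\subset K_\infty$. Conversely, Lemma 2 gives $\mu^*(\overline B(x,r))\ge cr$ for $x\in K_\infty$ and small $r$, whereas this mass is $O(r^2)$ for $x\notin K^*$. So $K_\infty=K^*$. □

### 6.7 Proof of Proposition 3

Let $z=1$ on a vertical strip of width between $1/4$ and $3/4$, and $z=-1$ elsewhere. Place one side of the strip in the middle of a pixel column. Taking $u=z$ shows that the minimum for $z$ is at most $2\lambda$.

Define $z'$ by replacing this column with eight vertical bands of width $h/8$ and alternating signs. The pixel averages are unchanged. We bound the energy for $z'$ from below on almost every horizontal circle.

Consider an interval of length $l$ without jumps, on which $z'$ takes each sign on a set of measure at least $l'$. Either $u$ oscillates there by more than $1$, or it stays at distance at least $1/2$ from one of the values $\pm1$. The interval therefore costs at least $\min\{\beta/l,\,l'/8\}$.

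With three or more jumps, the energy is at least $3\lambda$. With at most one, an interval of length $1/4$ centered on a side of the strip has no jump. For large $n$, the energy is then at least $\min\{4\beta,1/80\}\ge3\lambda$. With exactly two jumps, one of the four disjoint pairs of adjacent bands contains no jump, and the energy is at least $2\lambda+\min\{4\beta/h,\,h/64\}$.

For large $n$, the minimum for $z'$ is thus at least $2\lambda+h/64$. □
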